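# The Optimality Gap of Online Energy Allocation across Time Scales under Stationary Replenishment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Sinha, Shroff and Joo showed that a rechargeable sensor network with infinite batteries admits an asymptotically optimal online scheme whenever the replenishment has a mean. We ask what can be guaranteed in finite time if the replenishment is stationary but no mixing is assumed. At any single horizon $T$, the expected gap $g(T)$ to the offline optimum can be a constant. We show that this happens on few time scales, by determining the worst case of $\Gamma(H)=\sum_{T\le H}g(T)/T$. Let arrivals lie in $[0,1]$, and let the rate-power function $\mu$ have a continuous negative second derivative. For a single node, the minimax value is $(1+o(1))V\ln\ln H$, where $V=\max_{0\le p\le1}(\mu(p)-p\mu(1))$. Revealing the horizon halves the constant exactly, and so does revealing the whole future profile. In every network with a routable flow, the minimax value is $\Theta(\ln\ln H)$. One sliding-window energy rule attains both online bounds, whereas the worst case of the running-average rule of Chen et al. is $\Omega(\sqrt{\ln H})$.**

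## I. Introduction

A sensor that lives on harvested energy must smooth a supply that varies over seconds, days, seasons and years. Most finite-time analyses assume that these variations are forgotten after some mixing time. In [1], Chen, Sinha, Shroff and Joo avoid this assumption. Each node spends slightly less than its running average harvest, and routing is optimized slot by slot. The utility approaches the optimum provided only that the harvest has a long-run mean. However, this hypothesis says nothing about any finite period, and neither does the guarantee.

Other works treat the same allocation problem under different assumptions. The offline optimum is described in [2], [3]. In [4], spending just below a known mean is shown to be throughput optimal in the limit for stationary ergodic arrivals. Quantitative guarantees for i.i.d., block i.i.d. or Markov inputs are given in [5]–[7], and regret bounds for linear programs with i.i.d. replenishment appear in [8]. Arbitrary arrivals are studied in [9] through the worst-case gap at a given horizon. In [10], regret $O(\sqrt T)$ is obtained for adversarial arrivals and leaky storage, against a class of fixed policies. We know of no vanishing bound on the gap to the offline optimum that is uniform over all bounded stationary processes.

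Our question is the following. *If the harvest is merely stationary, on how many time scales must an online scheme fall short?* We weight horizon $T$ by $1/T$, so that all scales count equally, and sum the gap up to a horizon $H$. For bounded arrivals and a smooth rate-power function (Assumption S below), we obtain three results.

1) For a single node, the minimax sum is $(1+o(1))V\ln\ln H$. It becomes $(\frac12+o(1))V\ln\ln H$ if the scheme is told either the horizon or the future. The lower bounds hold even if the law of the harvest is known.
2) In every network with a routable flow, the minimax sum is $\Theta(\ln\ln H)$. The energy rule that attains it is local and needs no knowledge of the law, the horizon, the utilities or the rate-power function. Its guarantee extends to all stationary profiles with finite mean.
3) The scheme of [1] has worst-case sum $\Omega(\sqrt{\ln H})$, however its parameter is chosen.

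Two ideas come from selective prediction [11]–[13]: telescoping a bounded concave quantity across scales, and building hard inputs from martingales on nested blocks. Counting bad scales when no convergence rate exists is also familiar in ergodic theory [14]. The Jensen bound and the per-slot routing are from [1]. The new issue here is the battery. A reserve is costly both to build and to leave unspent, and these costs determine for how many scales one fluctuation remains harmful.

Section II gives the model. Sections III and IV treat a single node and a network. Section V analyzes the running-average rule, and Section VI concludes.

## II. System Model

We use the model of [1]. In slot $t=1,2,\dots$, node $i$ harvests $r_i(t)\ge0$ and then spends $e_i(t)\ge0$. Its battery is infinite and initially empty, so the energy constraint is
$$B_i(t)\triangleq\sum_{\tau\le t}\big(r_i(\tau)-e_i(\tau)\big)\ge0\quad\text{for all }t.$$
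Write $R_i(t)=\sum_{\tau\le t}r_i(\tau)$ and $\hat r_i(t)=R_i(t)/t$. Spending $e$ lets a node transmit $\mu(e)$, where $\mu$ is continuous, nondecreasing and strictly concave on $[0,\infty)$, with $\mu(0)=0$. Flow $s$ has source $f_s$, destination $d_s\ne f_s$ and utility $U_s$. Each $U_s$ is nondecreasing, strictly concave and continuously differentiable on $[0,\infty)$, and we normalize $U_s(0)=0$.

The vector process $r(t)$ is strictly stationary with finite mean. This covers i.i.d., stationary Markov and stationary long-range dependent profiles. It also covers any recorded trace, played cyclically from a uniformly random slot.

### A. Problem Formulation

Let $x^s(t)\ge0$ be the rate of flow $s$, and let $w_{ij}^d(t)\ge0$ be the traffic for destination $d$ on link $(i,j)$. For horizon $T$, Problem **A** of [1] maximizes
$$J(T)=\sum_sU_s\Big(\frac1T\sum_{t\le T}x^s(t)\Big)$$
subject to the energy constraints, the capacity constraints $\sum_{j,d}w_{ij}^d(t)\le\mu(e_i(t))$, and
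$$\sum_{t\le T}\Big(\sum_jw_{ij}^d(t)-\sum_jw_{ji}^d(t)-\sum_{s:f_s=i,\,d_s=d}x^s(t)\Big)\ge0\qquad(i\ne d).$$
Its optimal value for the realized profile is $J^*(T)$.

**Definition 1** *(Schemes):* An *online* scheme decides in slot $t$ from $r(1),\dots,r(t)$. A *horizon-aware* scheme may also use $T$. A *clairvoyant* scheme may use the entire profile, but not $T$. All schemes may be randomized and may depend on $H$ below. A scheme that does not know $T$ must be feasible for every $T$.

**Definition 2** *(Cumulative gap):* For a scheme and a stationary profile, let
$$g(T)=\mathbb E[J^*(T)-J(T)],\qquad \Gamma(H)=\sum_{T=1}^H\frac{g(T)}T .$$

Thus $\Gamma(H)/\ln H$ is asymptotically the expected gap at a log-uniform horizon. Since $g\ge0$, the horizons with $g(T)>\delta$ have total weight at most $\Gamma(H)/\delta$.

**Assumption S:** Arrivals lie in $[0,1]$, and $\mu\in C^2[0,\infty)$ with $\mu''<0$.

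This assumption is in force except in Propositions 1 and 5. We put $n=\ln H$ and $L=\max_{[0,2]}|\mu''|$. Asymptotic notation refers to $H\to\infty$. It is uniform in everything except $\mu$ and, for network statements, the network and its utilities.

## III. Throughput Gap: A Single Node Case

Here we drop the node index and let $J(T)=\frac1T\sum_{t\le T}\mu(e(t))$. Jensen's inequality gives $J^*(T)\le\mu(\hat r(T))$. The optimal cumulative spending for horizon $T$ is the greatest convex minorant of $R$ on $\{0,\dots,T\}$ [2], [3]. In particular, the optimal allocation is nondecreasing, spends $R(T)$ in total, and never exceeds the largest arrival.

No vanishing bound is possible at a single horizon $T\ge3$, even for horizon-aware schemes. Take blocks of length $T$ with a uniform phase, each equal to $0$ or $1$ by a fair coin. With constant probability, the first block equals $1$ and ends at slot $\sigma T$ with $\sigma\in[\frac13,\frac23]$. Let $y\in[0,1]$ be the mean spending until then. By Jensen's inequality, the two continuations give gaps of at least
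$$\mu(z)-\sigma\mu(y)-(1-\sigma)\mu\Big(\frac{z-\sigma y}{1-\sigma}\Big),\qquad z\in\{\sigma,1\}.$$
Each expression is nonnegative and vanishes only at $y=z$. By compactness, their sum is bounded below by a positive constant.

Across horizons, the situation is different. Let
$$V=\max_{0\le p\le1}\big(\mu(p)-p\mu(1)\big)>0,$$
and let $p_0\in(0,1)$ be the maximizer.

**Theorem 1:** For a single node under Assumption S,
$$\inf_{\text{schemes}}\ \sup_{\text{stationary }r}\Gamma(H)=(\kappa+o(1))\,V\ln\ln H,$$
where $\kappa=1$ for online schemes, $\kappa=\frac12$ for horizon-aware schemes, and $\kappa=\frac12$ for clairvoyant schemes. Each lower bound holds on one ergodic profile, depending on $H$, whose law may be known to the scheme.

The theorem is the combination of Propositions 1–4.

### A. Upper Bound

For $m\ge1$, let
$$\lambda_m=\big\lceil(1+\ln m)(1+\ln(1+\ln m))^2\big\rceil,\qquad t_m=m\lambda_m .$$
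Then $t_1=1$, and comparison with an integral gives $\sum_{m\ge2}1/t_m\le1$. Let $\ell(t)=m$ for $t_m\le t<t_{m+1}$. Scheme-WIN is the following rule:

- If $t=t_m$ for some $m\ge2$, the node is idle.
- In every other slot, it spends the average of its last $\ell(t)$ arrivals, including $r(t)$.

**Proposition 1:** Scheme-WIN is feasible. For a stationary profile with finite mean, put $M=\mu(\mathbb Er(1))$ and $V_r=M-\mathbb E\mu(r(1))$. Then $g(T)\to0$, and for every $H$,
$$\Gamma(H)\le V_r\ln\lambda_{H+1}+6M. \tag{1}$$

Under Assumption S, we have $\mu(r)\ge r\mu(1)$ and hence $V_r\le V$. The bound is then $V\ln\ln H+O(\ln\ln\ln H)$.

*Proof:* The function $t-\ell(t)$ is nondecreasing and unbounded. Hence the slots whose window contains a given slot $s$ form an interval $[s,t']$, of length at most $\ell(t')$. At least $\ell(t')-\ell(s)$ of these slots are idle. So $r(s)$ is used in at most $\ell(s)$ slots, each time with weight at most $1/\ell(s)$. This proves feasibility.

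Let $F(m)=\mathbb E\mu(\hat r(m))$ and $D=M-F$. Concavity gives $F(1)\le F(m)\le M$, so $0\le D\le V_r$. By stationarity, a non-idle slot $t$ has expected throughput $F(\ell(t))$. Therefore
$$g(T)\le\frac1T\sum_{t\le T}D(\ell(t))-D(T)+M\,\frac{\ell(T)-1}T. \tag{2}$$
The sequence $mF(m)$ is superadditive, so $F$ converges, and (2) gives $g(T)\to0$.

Now sum (2) with weights $1/T$, using $\sum_{T\ge t}T^{-2}\le t^{-1}+t^{-2}\le2/t$. Write $m^*=\ell(H)$ and $c_m=\sum_{t\le H:\,\ell(t)=m}1/t$. We obtain
$$\Gamma(H)\le\sum_{m\le m^*}D(m)c_m-\sum_{m\le H}\frac{D(m)}m+2V_r+2M. \tag{3}$$
For $m<m^*$, we have $c_m\ge\ln(t_{m+1}/t_m)\ge\ln(1+1/m)$. Also $1/m\ge\ln(1+1/m)$. The difference of the two sums in (3) is thus at most
$$V_r\Big(c_{m^*}+\sum_{m<m^*}\big(c_m-\ln(1+\tfrac1m)\big)\Big)\le V_r\Big(1+\ln\frac H{m^*}\Big).$$
Finally, $H<t_{m^*+1}\le2m^*\lambda_{H+1}$ and $V_r\le M$, which gives (1). ■

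**Proposition 2:** There are a horizon-aware scheme and a clairvoyant scheme, each of which satisfies $\Gamma(H)\le\frac V2\ln\ln H+O(\ln\ln\ln H)$ for all stationary profiles in $[0,1]$.

The schemes and the proof are in Appendix A.

*Comment:* Smoothing over a fraction $\theta$ of the elapsed time leaves each fluctuation unsmoothed for $\ln(1/\theta)$ scales. It also strands energy, at a cost of order $\theta$ on each of the $n$ scales. This suggests $\theta\approx1/n$. Either kind of extra knowledge makes the stranding cost second order, which permits $\theta\approx1/\sqrt n$.

### B. Lower Bound

For $p\in(0,1]$, define the nonnegative convex function
$$h_p(e)=\mu(p)+\mu'(p)(e-p)-\mu(e),$$
and the cost
$$C(T)=\mu'(p)B(T)+\sum_{t\le T}h_p(e(t)).$$
Then $TJ(T)=T\mu(p)+\mu'(p)(R(T)-pT)-C(T)$. If $C^*(T)$ is the cost of the optimal allocation, it follows that
$$T\big(J^*(T)-J(T)\big)=C(T)-C^*(T). \tag{4}$$
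We use two elementary lemmas.

**Lemma 1:** Let $X$ be a profile with $|\sum_{\tau\le t}(r(\tau)-X(\tau))|\le Z$ for all $t\le T$. Let $\tilde e$ be feasible for $X$ and spend all of its energy by slot $T$. Then
$$TJ^*(T)\ge\sum_{t\le T}\mu(\tilde e(t))-\mu'(0)Z,\qquad C^*(T)\le\sum_{t\le T}h_p(\tilde e(t))+2\mu'(0)Z .$$

*Proof:* Spend the smaller of $\tilde e(t)$ and the available energy. The battery is empty after the last slot with a shortfall, so the total shortfall is at most $Z$. This proves the first inequality. The second follows from it and $R(T)\le\sum_{t\le T}\tilde e(t)+Z$. ■

**Lemma 2:** Let $\beta,\gamma\ge0$, $b(t)\ge0$ and $2\gamma T_1\le\mu'(1)$. Suppose that, for $T_0\le T\le T_1$,
$$c(T)\ge\mu'(1)b(T)+\beta(T-2T_0)-\gamma\sum_{t=T_0}^Tb(t).$$
Then $\sum_{T=T_0}^{T_1}c(T)/T^2\ge\beta(\ln(T_1/T_0)-4)$.

*Proof:* Sum with weights $T^{-2}$. The coefficient of $b(t)$ is at least $\mu'(1)/t^2-2\gamma/t\ge0$, and $\sum_{T\ge T_0}2T_0/T^2\le4$. ■

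Both hard profiles use nested blocks. Given integers $Q$ and $K$, let $P_k=Q^{K-k}$ for $0\le k\le K$. Let $\Theta$ be uniform on $\{0,\dots,Q^K-1\}$. Slot $t$ belongs to the level-$k$ block with index $\lfloor(t+\Theta)/P_k\rfloor$. We define profiles $X_k$ that are constant on level-$k$ blocks, and set $r=X_K$.

**Proposition 3:** For each large $H$ there is a stationary ergodic $\{0,1\}$-valued profile on which every online scheme has $\Gamma(H)\ge(1-o(1))V\ln\ln H$, and every horizon-aware scheme has $\Gamma(H)\ge(\frac12-o(1))V\ln\ln H$.

*Proof:* Let $Q=K$ be the largest integer with $K^K\le H$, so that $\ln K\sim\ln n$. Put
$$q=1-p_0^{1/K}=\Theta(1/K),\qquad p_k=p_0(1-q)^{-k}.$$
Declare each block of levels $1,\dots,K$ *dry* with probability $q$, independently. Let $X_k(t)=0$ if $t$ lies in a dry block of level at most $k$, and let $X_k(t)=p_k$ otherwise. The profile $r=X_K$ is a uniformly shifted concatenation of i.i.d. binary words, so it is stationary and ergodic.

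Fix $1\le k<K$, and put
$$P=P_k,\quad p=p_k,\quad \omega=\lceil\ln K\rceil,\quad T_0=\omega P,\quad T_1=\lfloor KP/\omega\rfloor .$$
The ranges $[T_0,T_1]$ for different $k$ are disjoint subsets of $[1,H]$. Let $A_k$ be the event that $[1,T_1]$ lies in one level-$(k-1)$ block on which $X_{k-1}\ne0$. Then
$$\Pr(A_k)\ge(1-1/\omega)\,p_0/p_{k-1}.$$
Since $J^*\ge J$ on every sample path, we may discard the complement of $A_k$. In Steps 1–3, expectations are conditional on $\Theta$ and the marks of levels below $k$, on the event $A_k$, and $T_0\le T\le T_1$.

*Step 1: the offline cost is $o(qT)$.* Let $Z=\max_{t\le T}|\sum_{\tau\le t}(r-X_k)(\tau)|$. For $j>k$, given the coarser levels, the values of $X_j-X_{j-1}$ on distinct level-$j$ blocks are independent and centered, with variance at most $q$. The partial sums are linear within blocks, so Doob's inequality bounds their expected maximum modulus by $2\sqrt{qTP_j}$. Summing over $j>k$ gives
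$$\mathbb EZ=O\big(\sqrt{qTP/K}\big)=O(qT/\sqrt\omega). \tag{5}$$

Let $\nu\le2T/P$ be the number of level-$k$ blocks meeting $[1,T]$, so that $q\nu=O(1/\omega)$. Suppose that only the $j$th of them is dry. Let it have $P'$ slots in $[1,T]$, the last of which is $s$. Take $\tilde e=p(1-P'/s)$ up to slot $s$, and $\tilde e=p$ afterwards. This is feasible for $X_k$. Since $s\ge\max(1,j-1)P'$,
$$\sum_th_p(\tilde e(t))\le\frac{LP'^2}{2s}\le\frac{LP}j .$$
In all other cases take $\tilde e=X_k$, which costs at most $Ph_p(0)$ per dry block. The number $\Delta$ of dry blocks satisfies $\mathbb E[\Delta\mathbf 1_{\Delta\ge2}]\le(q\nu)^2$. Lemma 1 and (5) give
$$\mathbb EC^*(T)=O\big(qP\ln\nu+P(q\nu)^2+qT/\sqrt\omega\big)=o(qT). \tag{6}$$

*Step 2: online schemes.* Consider a level-$k$ block $I=(a,a+P]\subset[1,T]$. For an online or horizon-aware scheme, $B(a)$ is independent of whether $I$ is dry. If it is dry, at most $B(a)$ is spent in $I$. Since $h_p\ge0$ and $h_p(e)\ge h_p(0)-\mu'(0)e$,
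$$\mathbb E\sum_{t\in I}h_p(e(t))\ge q\big(Ph_p(0)-\mu'(0)\,\mathbb EB(a)\big). \tag{7}$$
Here $h_p(0)=\mu(p)-p\mu'(p)\ge h_{p_0}(0)>0$.

For an online scheme, let $b(t)=\mathbb EB(t)$ and $W=\lceil P/\sqrt\omega\rceil$. The battery gains at most $1$ per slot, so
$$b(a)\le W+\frac1W\sum_{a-W<t\le a}b(t).$$
Sum (7) over the blocks with $a\ge T_0+P$. There are at least $(T-2T_0)/P$ of them, and their intervals $(a-W,a]$ are disjoint. We obtain the hypothesis of Lemma 2 for $c=\mathbb EC$, with
$$\beta=q\big(h_p(0)-\mu'(0)W/P\big),\qquad\gamma=q\mu'(0)/W.$$
Indeed, $W/P\to0$ and $\gamma T_1=O(1/\sqrt\omega)$. Together with (4) and (6), this yields
$$\sum_{T=T_0}^{T_1}\frac{\mathbb E[J^*(T)-J(T)]}T\ge(1-o(1))\,q\,h_p(0)\ln K. \tag{8}$$

*Step 3: horizon-aware schemes.* Restrict to $T_0\le T\le P\sqrt K/\omega$. For $0\le e\le p$ we have $h_p(e)\ge c_0(p-e)^2$, where $c_0=\frac12\min_{[0,1]}|\mu''|$. By the Cauchy–Schwarz inequality, for $a\le T$,
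$$B(a)\le Z+\sum_{t\le T}(p-e(t))^+\le Z+\sqrt{TC(T)/c_0}.$$
Suppose that $\mathbb EC(T)\le qTh_p(0)$. Then $\mathbb EB(a)=O(T\sqrt q)=o(P)$. Summing (7) over at least $T/P-2$ blocks gives
$$\mathbb EC(T)\ge(1-o(1))\,qTh_p(0).$$
This inequality also holds when the supposition fails. By (4) and (6), we obtain (8) with $\frac12\ln K$ in place of $\ln K$.

*Step 4: summing over levels.* Since $q=(p_k-p_{k-1})/p_k$,
$$\sum_{k=1}^{K-1}\frac{p_0}{p_{k-1}}\,q\,h_{p_k}(0)\longrightarrow p_0\int_{p_0}^1\frac{\mu(p)-p\mu'(p)}{p^2}\,dp=\mu(p_0)-p_0\mu(1)=V.$$
Multiplying the bounds of Steps 2 and 3 by $\Pr(A_k)$ and summing over $k$ proves both claims. ■

This argument relies on droughts being unpredictable, so clairvoyant schemes need a different profile. Let $\eta=1/m$ for an integer $m$, let $Q\ge4$ be even, and let $X_0$ be a constant multiple of $\eta$ in $(0,1)$. The *alternating profile* is defined recursively:

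- If a block has value $p\in(0,1)$, its $Q$ sub-blocks take the values $p+\eta,\ p-\eta,\ p+\eta,\dots$ in order.
- If a block has value $0$ or $1$, its sub-blocks inherit that value.

The profile $r=X_K$ is periodic with a uniform phase, hence stationary and ergodic. The base-$Q$ digits of $(1+\Theta)\bmod Q^K$ are independent and uniform. So $(X_k(1))_k$ is a simple random walk with step $\eta$, stopped at $\{0,1\}$.

The sum of $X_j-X_{j-1}$ over $t$ consecutive slots has modulus at most $\eta\min(t,P_j)$. Hence, for $k<K$ and every interval $I$ of $t$ slots,
$$\Big|\sum_{\tau\in I}(r-X_k)(\tau)\Big|\le2\eta\min\big(P_{k+1},\sqrt{tP_{k+1}}\big). \tag{9}$$

**Proposition 4:** For each large $H$ there is an alternating profile on which every clairvoyant scheme has $\Gamma(H)\ge(\frac12-o(1))V\ln\ln H$.

The proof is in Appendix B.

## IV. Utility Gap: A Network Case

### A. Upper Bound

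For a vector $c$ of node capacities, let $\Phi(c)$ be the maximum of $\sum_sU_s(x^s)$ over $w,x\ge0$ satisfying
$$\sum_{j,d}w_{ij}^d\le c_i,\qquad\sum_jw_{ij}^d-\sum_jw_{ji}^d\ge\sum_{s:f_s=i,\,d_s=d}x^s\quad(i\ne d). \tag{10}$$
Let $\Psi(p)=\Phi\big((\mu(p_i))_i\big)$. Convex combinations of feasible flows are feasible for the combined capacities. Hence $\Phi$ and $\Psi$ are concave and nondecreasing, and they vanish at $0$. Scheme-NET has two components:

- *Energy allocation:* each node runs Scheme-WIN on its own arrivals.
- *Routing:* as in [1], slot $t$ uses an optimal solution of (10) with $c_i=\mu(e_i(t))$.

**Proposition 5:** Consider any network and any jointly stationary profile with finite mean. Scheme-NET satisfies $g(T)\to0$ and (1), with $M=\Psi(\mathbb Er(1))$ and $V_r=M-\mathbb E\Psi(r(1))$.

*Proof:* The time average of a feasible solution of Problem **A** satisfies (10) with
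$$c_i=\frac1T\sum_{t\le T}\mu(e_i(t))\le\mu(\hat r_i(T)).$$
Hence $J^*(T)\le\Psi(\hat r(T))$. For Scheme-NET, concavity of the utilities gives $J(T)\ge\frac1T\sum_{t\le T}\Psi(e(t))$. All nodes use the same windows, so (2) holds with $F(m)=\mathbb E\Psi(\hat r(m))$. The rest of the proof of Proposition 1 uses only concavity and nonnegativity, and applies to $\Psi$. ■

### B. Lower Bound

**Proposition 6:** Suppose that Assumption S holds and that some flow has a path to its destination. For each of the three classes of schemes, the minimax value of $\Gamma(H)$ over stationary profiles is $\Theta(\ln\ln H)$.

*Proof:* The upper bound is Proposition 5, since $V_r\le M\le\Psi(\mathbf 1)$.

For the lower bound, choose a shortest path $i_0,\dots,i_a$ among all source–destination paths of all flows. Give $i_0$ a single-node profile $r$. Give $i_1,\dots,i_{a-1}$ the constant harvest $1$, and give all other nodes nothing.

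Decompose a solution of (10) into simple paths and cycles. A path that carries data of some flow has at least $a$ distinct transmitting nodes, so these are exactly $i_0,\dots,i_{a-1}$. Let $\mathcal S'$ be the set of flows that have such a path, and put
$$\varphi(c)=\max\Big\{\sum_{s\in\mathcal S'}U_s(x^s):\ x\ge0,\ \sum_{s\in\mathcal S'}x^s\le c\Big\}.$$
If node $i_0$ has single-node throughput $c$ at horizon $T$, then $J(T)\le\varphi(c)$.

Let $e^*$ be the optimal single-node allocation of $i_0$, with throughput $c^*$. Since $e^*(t)\le1$, each of the other powered nodes can carry $\mu(e^*(t))$ in slot $t$. Splitting this amount among $\mathcal S'$ in fixed proportions shows that $J^*(T)\ge\varphi(c^*)$. Since $c\le c^*\le\mu(1)$,
$$J^*(T)-J(T)\ge\min_sU_s'(\mu(1))\cdot(c^*-c). \tag{11}$$
The constant in (11) is positive, and the spending of $i_0$ is a single-node scheme of the same class. Propositions 3 and 4 finish the proof. ■

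## V. Comparison with the Running-Average Rule

The schemes of [1] spend at most $(1-\epsilon)\hat r_i(t)$ in slot $t$. When the harvest rises by $\eta$, the running average lags behind and strands an amount of energy proportional to $\eta$. A bounded stationary profile can contain such rises on about $\eta^{-2}$ scales.

**Proposition 7:** Under Assumption S, for each large $H$ there is a stationary ergodic profile on which every scheme with $e_i(t)\le\hat r_i(t)$ for all $i,t$ has $\Gamma(H)=\Omega(\sqrt{\ln H})$. This holds for a single node and for every network as in Proposition 6.

*Proof:* By (11), it suffices to treat one node. Use the alternating profile with $X_0=\frac12$, where $Q$ is a large multiple of $8$ depending only on $\mu$. Take $K=m^2/8$, where $m$ is the largest multiple of $4$ with $Q^K\le H$. Then $m=\Theta(\sqrt n)$. By Kolmogorov's inequality, the walk is unabsorbed through step $K$ with probability at least $\frac12$.

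Fix $1\le k<K$ and $P=P_k$. With probability at least $1/16$, both of the following hold:

- $p=X_{k-1}(1)$ lies in $(0,1)$.
- Slot $1$ lies in the first half of a level-$k$ block of value $p-\eta$, which is not the last sub-block of its parent.

Let $s\in(P/2,P]$ be the last slot of that block, and let $9P/8\le T\le3P/2$. Then $X_k=p-\eta$ on $[1,s]$ and $X_k=p+\eta$ on $(s,T]$. Its mean on $[1,T]$ is $\bar p=p+\eta-2\eta s/T$. Lemma 1 with $\tilde e=X_k$, together with (9), gives
$$J^*(T)\ge\mu(\bar p)-L\eta^2/2-2\mu'(0)\eta/Q .$$
The running average of $X_k$ at slot $t$ is $p+\eta-2\eta\min(1,s/t)$. By (9), $\hat r(t)$ exceeds it by at most $2\eta\sqrt{P/(Qt)}$. Therefore
$$\frac1T\sum_{t\le T}e(t)\le\bar p-\frac{2\eta s}T\sum_{s<t\le T}\frac1t+\frac{4\eta}{\sqrt Q}\le\bar p-\frac\eta{18}+\frac{4\eta}{\sqrt Q}.$$
For large $Q$, concavity gives $J(T)\le\mu(\bar p)-\mu'(1)\eta/20$. Hence $J^*(T)-J(T)\ge\mu'(1)\eta/40$ once $Q$ and $H$ are large.

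The $K-1$ ranges of horizons are disjoint subsets of $[1,H]$, and each has weight at least $\frac14$. Thus $\Gamma(H)=\Omega(K\eta)=\Omega(\sqrt n)$. ■

## VI. Conclusion

Stationarity alone yields a finite-time guarantee once horizons are counted by scale. For bounded arrivals and smooth $\mu$, the minimax gap of a single node at a log-uniform horizon is asymptotic to $V\ln\ln H/\ln H$. Knowing the horizon or knowing the future removes exactly half of it. Replacing the running average of [1] by a slowly shrinking fraction of the past attains the optimal order in every network with a routable flow.

These are worst-case statements, and the hard profiles depend on $H$. We have not determined the leading constant for general networks.

## Appendix A: Proof of Proposition 2

Let $F(m)=\mathbb E\mu(\hat r(m))$ and $F^*(m)=\mathbb EJ^*(m)$. Both take values in $[F(1),\mu(\mathbb Er(1))]$, an interval of length at most $V$. Both have increments $O(1/m)$, because $|\hat r(m+1)-\hat r(m)|\le1/m$ and
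$$0\le(m+1)J^*(m+1)-mJ^*(m)\le\mu(1).$$
Extend them by linear interpolation, and as constants on $(0,1]$. Each $f\in\{F,F^*\}$ then satisfies $|f(x)-f(y)|=O(|\ln(x/y)|)$.

For $0<\rho\le1$ and $1\le S\le H$, we claim that
$$\sum_{T=S}^H\frac{f(T)-f(\rho T)}T\le V\ln\frac1\rho+O(1). \tag{12}$$
Replacing each term by an integral over $[T,T+1]$ costs $O(T^{-2})$. The resulting integral equals
$$\int_{\rho(H+1)}^{H+1}f(x)\frac{dx}x-\int_{\rho S}^Sf(x)\frac{dx}x,$$
which is at most $V\ln(1/\rho)$. This proves (12).

*The horizon-aware scheme.* Let $m=\lceil\sqrt{n\ln n}\rceil$ and $S=m(m+1)$. For $T<S$, use Scheme-WIN. These horizons contribute $O(\ln\ln n)$ by Proposition 1.

For $T\ge S$, let $u=\lfloor T/S\rfloor$ and form consecutive blocks of lengths
$$u,\,2u,\,\dots,\,mu,\,mu,\,\dots,\,2u,\,u.$$
Spend the harvest of each block, except the last, evenly over the next block.

Put $\phi_i(y)=\mathbb E[y\,\mu(i\hat r(iu)/y)]$. A block of length $iu$ followed by one of length $ju$ yields $u\phi_i(j)$ in expectation, and $\phi_i(i)=iF(iu)$. For $y\ge i/2$, differentiation gives $0\le\phi_i'(y)\le\mu(2)$ and $|\phi_i''(y)|\le8L/i$. So for $1<i<m$, the two blocks of length $iu$ together yield
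$$u\big(\phi_i(i+1)+\phi_i(i-1)\big)\ge2iuF(iu)-8Lu/i .$$
For $i\in\{1,m\}$, they yield at least $2iuF(iu)-O(u)$.

Let $\pi_i=2i/S$, so that $\sum_{i\le m}\pi_i=1$. Using $uS\ge T-S$ and $F(iu)=F(iT/S)+O(S/T)$, we get
$$g(T)\le\sum_{i=1}^m\pi_i\big(F(T)-F(iT/S)\big)+O\Big(\frac ST+\frac{\ln m}S\Big).$$
With weights $1/T$, the error terms sum to $O(1)$. By (12), the main terms sum to at most
$$V\sum_i\pi_i\ln(S/i)+O(1)=V\ln m+O(1)=\tfrac V2\ln n+O(\ln\ln n).$$

*The clairvoyant scheme.* Let $\theta=n^{-1/2}$, and let $\xi$ be uniform on $[0,1)$ and independent of $r$. Group the slots into blocks by the intervals $\big(\exp(\theta(j+\xi)),\exp(\theta(j+1+\xi))\big]$, $j\in\mathbb Z$. In each block, use the offline optimal allocation for that block alone.

Let $d(t)$ be the number of slots in the block containing $t$. The corresponding real interval has length $\rho_tt$, where $\theta/2\le\rho_t\le2\theta$ and the law of $\rho_t$ does not depend on $t$. If $\rho_tt\le1$, then $d(t)=1$. Otherwise $|d(t)-\rho_tt|<1$. Consequently
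$$\sum_t\frac{|F^*(d(t))-F^*(\rho_tt)|}t=O(1). \tag{13}$$

The horizon may end inside a block. Number the slots of that block $1,\dots,d$, and let $e_1\le\dots\le e_d$ be its allocation and $R$ its cumulative harvest. For $x\le d$,
$$\frac xd\sum_{a\le d}\mu(e_a)-\sum_{a\le x}\mu(e_a)=\frac1d\sum_{a\le x<b}\big(\mu(e_b)-\mu(e_a)\big)\le\mu'(0)\Big(\frac xdR(d)-\sum_{a\le x}e_a\Big).$$
The last bracket is at most $\max_{0\le y\le d}|R(y)-yR(d)/d|$, because the chord lowered by this amount is a convex minorant of $R$. Let $Y(d)$ be the expectation of this maximum. Then
$$T\,\mathbb E[J(T)\mid\xi]\ge\sum_{t\le T}F^*(d(t))-\mu'(0)Y(d(T)). \tag{14}$$

To bound $Y$, put $v_j=\mathbb E\hat r(2^j)^2-\mathbb E\hat r(2^{j+1})^2$. By stationarity, $v_j$ is the mean square of half the difference between the averages of two adjacent windows of length $2^j$. So $v_j\ge0$, and $\sum_jv_j\le1$.

Expand $r-\hat r(2^a)$ on $[1,2^a]$ in Haar functions with values $\pm1$. Scale $j<a$ has fewer than $2^{a-j}$ coefficients, each of mean square $v_j$. It contributes to a partial sum at most $2^j$ times the largest modulus of these coefficients. Hence
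$$Y(2^a)\le2^az_a,\qquad z_a=\sum_{j<a}2^{-(a-j)/2}\sqrt{v_j}.$$
The Cauchy–Schwarz inequality gives $\sum_{a\le1+\log_2H}z_a=O(\sqrt n)$.

We have $Y(1)=0$, and the triangle inequality gives $Y(d)\le2Y(2^a)$ for $2^{a-1}<d\le2^a$. If $d(T)$ lies in this range with $a\ge1$, then $T$ is within a constant factor of $2^a/\theta$. Therefore
$$\sum_{T\le H}\frac{Y(d(T))}{T^2}=O(\theta\sqrt n)=O(1).$$

Finally, sum (14) with weights $T^{-2}$, and use $\sum_{T=t}^HT^{-2}\ge1/t-1/H$. By (13) and (12),
$$\Gamma(H)\le\mathbb E\sum_{t\le H}\frac{F^*(t)-F^*(\rho_1t)}t+O(1)\le V\ln\frac2\theta+O(1)=\tfrac V2\ln n+O(1).\qquad■$$

## Appendix B: Proof of Proposition 4

Take
$$m=\lfloor\sqrt n/\ln n\rfloor,\quad Q=2m,\quad K=\lfloor m^2\ln m\rfloor,\quad\omega=\lceil\ln m\rceil,$$
and let $X_0$ be a multiple of $\eta=1/m$ nearest to $p_0$. Then $Q^K\le H$ for large $H$, and $\ln m\sim\frac12\ln n$.

Fix $1\le k<K$, and put $P=P_k$, $T_0=\omega P$ and $T_1=\lfloor mP/\omega\rfloor$. These ranges of horizons are disjoint subsets of $[1,H]$. With probability at least $1-1/\omega$, independently of $p=X_{k-1}(1)$, the interval $[1,T_1]$ lies in one level-$(k-1)$ block. Fix such a phase with $0<p<1$, fix the randomness of the scheme, and let $T_0\le T\le T_1$. By (9), the sum of $r-X_k$ over any interval has modulus at most $Z=\eta^2P$.

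*The offline cost.* Take $\tilde e=p$ on each pair of level-$k$ blocks with values $(p+\eta,p-\eta)$ contained in $[1,T]$. Take $\tilde e=X_k$ on the remaining slots, of which there are at most $4P$. This is feasible for $X_k$, so Lemma 1 gives
$$C^*(T)=O(\eta^2P)=o(\eta^2T).$$

*The cost of the scheme.* Let $W=\lceil P/\sqrt\omega\rceil$. Consider a window $(t,t+W]$ inside a level-$k$ block of value $y=p\pm\eta$. The mean spending in the window differs from $y$ by at most $(B(t)+B(t+W)+Z)/W$. Since $h_p$ is convex and $|h_p'(y)|\le L\eta$,
$$\frac1W\sum_{t<\tau\le t+W}h_p(e(\tau))\ge h_p(y)-\frac{L\eta}W\big(B(t)+B(t+W)+Z\big). \tag{15}$$
Here $h_p(y)=(\frac12+o(1))|\mu''(p)|\eta^2$ and $L\eta Z/W=o(\eta^2)$.

At least $(T-2T_0)/P$ level-$k$ blocks lie in $(T_0,T]$, and each contains more than $P-W$ windows. Every slot lies in at most $W$ windows. Summing (15) therefore gives the hypothesis of Lemma 2 for $c=C$ and $b=B$, with
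$$\beta=(\tfrac12-o(1))|\mu''(p)|\eta^2,\qquad\gamma=2L\eta/W,\qquad\gamma T_1\le2L/\sqrt\omega .$$

*Summing over levels.* By Lemma 2, (4) and Taylor's theorem, level $k$ contributes to $\Gamma(H)$ at least
$$(1-o(1))\ln m\cdot\mathbb E\big[\mathbf 1_{0<p<1}\,\tfrac12|\mu''(p)|\eta^2\big]=(1-o(1))\ln m\cdot\mathbb E\big[\mu(X_{k-1}(1))-\mu(X_k(1))\big].$$
The expectations telescope to $\mu(X_0)-\mathbb E\mu(X_{K-1}(1))$. The walk has mean absorption time at most $m^2/4=o(K)$. So $X_{K-1}(1)$ lies in $\{0,1\}$ with probability $1-o(1)$, and its mean is $X_0\to p_0$. The telescoped sum thus tends to $\mu(p_0)-p_0\mu(1)=V$. Hence $\Gamma(H)\ge(1-o(1))V\ln m=(\frac12-o(1))V\ln\ln H$. ■

## References

[1] S. Chen, P. Sinha, N. B. Shroff and C. Joo, "A Simple Asymptotically Optimal Energy Allocation and Routing Scheme in Rechargeable Sensor Networks," *Proc. IEEE INFOCOM*, 2012.

[2] S. Chen, P. Sinha, N. B. Shroff and C. Joo, "Finite-Horizon Energy Allocation and Routing Scheme in Rechargeable Sensor Networks," *Proc. IEEE INFOCOM*, 2011.

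[3] J. Yang and S. Ulukus, "Optimal Packet Scheduling in an Energy Harvesting Communication System," *IEEE Trans. Communications*, 2012.

[4] V. Sharma, U. Mukherji, V. Joseph and S. Gupta, "Optimal Energy Management Policies for Energy Harvesting Sensor Nodes," *IEEE Trans. Wireless Communications*, 2010.

[5] L. Huang and M. J. Neely, "Utility Optimal Scheduling in Energy Harvesting Networks," *Proc. ACM MobiHoc*, 2011.

[6] H. Yu and M. J. Neely, "Learning Aided Optimization for Energy Harvesting Devices with Outdated State Information," arXiv:1801.03572.

[7] D. Shaviv and A. Özgür, "Online Power Control for Block i.i.d. Energy Harvesting Channels," arXiv:1706.08021.

[8] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan and Z. Ye, "Online Linear Programming with Replenishment," arXiv:2601.14629.

[9] J. Gómez-Vilardebó and D. Gündüz, "Competitive Analysis of Energy Harvesting Wireless Communication Systems," *Proc. European Wireless*, 2014.

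[10] K. Asgari, "Optimal Regret for Online Storage Control via Cumulative Policies," arXiv:2609.21262.

[11] A. Drucker, "High-Confidence Predictions under Adversarial Uncertainty," *ACM Trans. Computation Theory*, 2013.

[12] U. Feige, T. Koren and M. Tennenholtz, "Chasing Ghosts: Competing with Stateful Policies," arXiv:1407.7635.

[13] M. Qiao and G. Valiant, "A Theory of Selective Prediction," arXiv:1902.04256.

[14] R. L. Jones, R. Kaufman, J. M. Rosenblatt and M. Wierdl, "Oscillation in Ergodic Theory," *Ergodic Theory and Dynamical Systems*, 1998.
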